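\documentclass[final]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}
\usepackage{enumitem}
\newsiamremark{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ph}{\mathcal{P}_h}
\newcommand{\Rh}{\mathcal{R}_h}

\headers{Sparse control of fractional semilinear equations}{A short proof of the a priori error bounds}
\title{Sparse control of fractional semilinear equations: a short proof of the a priori error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite element error bounds of Bersetche, Fuica, Ot\'arola, and Quero for a sparse optimal control problem governed by a semilinear equation with the integral fractional Laplacian. We work under their hypotheses, which include quasi-uniform meshes of a Lipschitz polytope, a local solution that satisfies the second order sufficient condition, and discrete local solutions that converge to it and have uniformly bounded states. The proof consists of one convexity inequality, one energy estimate, and one passage to the limit. It bounds the control error by linear projection errors of the exact state and adjoint state, and it covers both piecewise constant and undiscretized controls.
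\end{abstract}

\section{Introduction}\label{sec:intro}
Fix $d\ge 2$, $s\in(0,1)$, and a bounded Lipschitz polytope $\Omega\subset\mathbb{R}^d$. For $\lambda,\mu>0$, consider the minimization of
\begin{equation}\label{eq:cost}
J(u,q):=\int_\Omega L(x,u)\,\mathrm{d}x+\frac{\lambda}{2}\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{L^1(\Omega)}
\end{equation}
among the pairs that satisfy the \emph{state equation}
\begin{equation}\label{eq:strong}
(-\Delta)^s u+a(\cdot,u)=q \text{ in }\Omega,\qquad u=0\text{ in }\mathbb{R}^d\setminus\Omega,
\end{equation}
and the \emph{control constraints}
\begin{equation}\label{eq:box}
q\in\Q_{ad}:=\{v\in L^2(\Omega):\alpha\le v\le\beta\text{ a.e.~in }\Omega\},\qquad \alpha<0<\beta.
\end{equation}
Here $(-\Delta)^s$ is the integral fractional Laplacian, and $a$ and $L$ are as in section~\ref{sec:assumptions}.

The main theorem of Bersetche, Fuica, Ot\'arola, and Quero \cite[Theorem 5.7]{BFOQ} concerns piecewise linear states and piecewise constant controls on quasi-uniform meshes. Suppose that a local solution $\bar q$ satisfies the second order sufficient condition, that discrete local solutions $\bar q_h$ converge to $\bar q$ in $L^2(\Omega)$, and that their states are uniformly bounded. The theorem asserts that, for small $h$,
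\begin{equation}\label{eq:goal}
\|\bar q-\bar q_h\|_{L^2(\Omega)}\le C h^{2\gamma}|\log h|^{2\varphi},\qquad \gamma=\min\{s,\tfrac12\},
\end{equation}
where $\varphi$ is the logarithmic exponent of the linear theory; see section~\ref{sec:linear}. The same bound holds for undiscretized controls \cite[Theorem 6.2]{BFOQ}. We reprove both results. The argument is shorter than that of \cite{BFOQ} at each of the three difficulties of the problem.

\begin{enumerate}
\item \emph{Fractional diffusion:} The proof in \cite{BFOQ} uses error estimates for the semilinear and adjoint equations, three auxiliary boundary value problems, and Sobolev regularity of the control and its subgradient. We compare the discrete state and adjoint state with the Ritz projections of the exact ones. This takes one energy estimate (Lemma~\ref{lem:energy}), after which approximation results are needed only for the linear equation $(-\Delta)^s w=f$.

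\item \emph{Nonconvexity:} In \cite{BFOQ}, the second order condition is first converted into coercivity on an enlarged cone, and the second derivative is then compared at nearby controls. We pass to the limit in the normalized error equations. The second derivative appears only at $\bar q$ and in a single critical direction.

\item \emph{Nondifferentiability:} To place the error in the enlarged cone, \cite[Theorem 5.6]{BFOQ} splits $\Omega$ according to level sets of the continuous and discrete adjoint states. A five-term error decomposition follows. We replace both steps by one inequality (Lemma~\ref{lem:basic}), in which the directional derivative of the cost is retained although it is nonnegative. Its sign yields the second order information, and its size forces the limit direction to be critical.
\end{enumerate}

Beyond textbook facts, we use two results that predate \cite{BFOQ}: well-posedness and differentiability for the continuous problem \cite{O22}, and regularity and approximation for the linear equation \cite{BLN}. Both are stated below. No result of \cite{BFOQ} is used.

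For $s=1$, sparse controls were studied in \cite{Stadler}, and error bounds were obtained in \cite{WW} for linear equations and in \cite{CHW} for semilinear ones. For $s\in(0,1)$ and $\mu=0$, the semilinear problem was treated in \cite{O22,O23}. The proof in \cite{BFOQ}, which is the only earlier proof of \eqref{eq:goal} known to us, builds on \cite{CHW,O22,O23}. Enlarged cones are also used in recent work on related problems \cite{OQS}.

Several ideas in our proof are borrowed. Normalizing the error and showing, by contradiction, that its weak limit is critical is an established method for smooth problems; see \cite{CMT} and, closest to our argument, Casas and Tr\"oltzsch \cite{CT}. The use of $\lambda>0$ to exclude a zero limit is standard in second order analysis \cite{CHW}. Reading a discrete solution as a solution of a perturbed optimality system is the viewpoint of strong metric subregularity \cite{CDK}. Comparison with a Ritz projection is classical; for linear--quadratic control problems, see \cite{GKVW}. Our contribution is to arrange these ideas so that the intermediate results listed above become unnecessary.

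Section~\ref{sec:notation} fixes the setting, and section~\ref{sec:linear} states the linear theory. Section~\ref{sec:ocp} contains the optimality conditions. The bound \eqref{eq:goal} is proved in section~\ref{sec:FD}, and its semidiscrete version in section~\ref{sec:SD}.

\section{Notation and preliminary remarks}\label{sec:notation}

\subsection{Notation}
We write $(f,g)=\int_\Omega fg\,\mathrm{d}x$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$. Subscripts $u$ on $a$ and $L$ indicate derivatives in the second variable. The first variable is usually omitted, so that $a_u(u)$ is the function $x\mapsto\frac{\partial a}{\partial u}(x,u(x))$. Constants hidden in $\lesssim$ are independent of $h$.

\subsection{Function spaces}
Let $\V=\tilde H^s(\Omega)$ be the closure of $C_0^\infty(\Omega)$ in $H^s(\mathbb{R}^d)$. It is a Hilbert space with inner product and norm
\[
\A(v,w)=\frac{C(d,s)}{2}\int_{\mathbb{R}^d}\int_{\mathbb{R}^d}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{d+2s}}\,\mathrm{d}x\,\mathrm{d}y,
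\quad \|w\|_s=\A(w,w)^{\frac12},
\]
where $C(d,s)$ is the normalizing constant of $(-\Delta)^s$. The space $\V$ embeds continuously in $L^{2d/(d-2s)}(\Omega)$ and compactly in $L^2(\Omega)$ \cite{DPV}. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
|(bf,w)|\lesssim\|b\|_{L^{d/s}(\Omega)}\,\|f\|\,\|w\|_s
\qquad\forall b\in L^{d/s}(\Omega),\ f\in L^2(\Omega),\ w\in\V.
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}
The following hypotheses, taken from \cite[section 2.4]{BFOQ}, are in force throughout. Both $a$ and $L$ are Carath\'eodory functions on $\Omega\times\mathbb{R}$, of class $C^2$ in the second variable, and $r>d/(2s)$.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $a(\cdot,0)\in L^2(\Omega)\cap L^r(\Omega)$.
\item\label{A2} $a_u\ge0$.
\item\label{A3} For each $m>0$, the functions $a_u$ and $a_{uu}$ are essentially bounded on $\Omega\times[-m,m]$, and $a_{uu}(x,\cdot)$ is Lipschitz on $[-m,m]$, uniformly in $x$.
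\end{enumerate}
\begin{enumerate}[label=(B.\arabic*)]
\item\label{B1} $L(\cdot,0)\in L^1(\Omega)$.
\item\label{B2} For each $m>0$, the functions $\max_{|t|\le m}|L_u(\cdot,t)|$ and $\max_{|t|\le m}|L_{uu}(\cdot,t)|$ lie in $L^r(\Omega)$.
\end{enumerate}
\begin{enumerate}[label=(C.\arabic*)]
\item\label{C1} $L_u(u)\in L^2(\Omega)$ and $L_{uu}(u)\in L^{d/s}(\Omega)$ for every bounded measurable $u$.
\end{enumerate}

In \cite{BFOQ}, the last hypothesis is phrased for ``$u\in[-m,m]$'' and is applied to functions $u$ with values in that interval (see the proofs of Theorems 4.9 and 5.7 there). We have made this meaning explicit. It implies
\begin{equation}\label{eq:envelope}
\chi_m:=\max_{|t|\le m}|L_{uu}(\cdot,t)|\in L^{d/s}(\Omega)\qquad\forall m>0.
\end{equation}
Indeed, enumerate the rationals in $[-m,m]$ and let $u(x)$ be the first one for which $|L_{uu}(x,u(x))|>\chi_m(x)-1$. Then $u$ is measurable, and \ref{C1} applies to it.

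\section{Fractional linear PDEs}\label{sec:linear}
For $f\in L^2(\Omega)$, let $w\in\V$ solve
\begin{equation}\label{eq:linear}
\A(w,v)=(f,v)\qquad\forall v\in\V.
\end{equation}
By \cite[Theorem 2.1 and (2.6)]{BLN}, we have, uniformly in $\varepsilon\in(0,s)$,
\begin{equation}\label{eq:regularity}
\|w\|_{H^{t}(\Omega)}\lesssim\varepsilon^{-\nu}\|f\|,\qquad
t=\begin{cases}s+\frac12-\varepsilon,&s>\frac12,\\ 2s-2\varepsilon,&s\le\frac12.\end{cases}
\end{equation}
Here $\nu=\frac12$ if $s>\frac12$, and $\nu=\frac12+\nu_0$ with $\nu_0=\nu_0(\Omega,d)>0$ otherwise. We set $\gamma=\min\{s,\frac12\}$, and we put $\varphi=\nu$ for $s\ne\frac12$ and $\varphi=1+\nu$ for $s=\frac12$.

\subsection{Finite element discretization}
Let $\{\mathscr{T}_h\}$ be a quasi-uniform family of conforming simplicial meshes of $\Omega$, with mesh size $h$. Let $\V_h\subset\V$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega$, and $\Q_h$ of the piecewise constant functions. We denote by $\Rh:\V\to\V_h$ the $\A$-orthogonal (Ritz) projection and by $\Ph:L^2(\Omega)\to\Q_h$ the $L^2(\Omega)$-orthogonal projection, which averages over each element. Since $C_0^\infty(\Omega)$ is dense in $\V$ and in $L^2(\Omega)$, we have, as $h\to0$,
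\begin{equation}\label{eq:density}
\|v-\Rh v\|_s\to0\quad\forall v\in\V,\qquad \|v-\Ph v\|\to0\quad\forall v\in L^2(\Omega).
\end{equation}

\begin{proposition}[linear error estimates]\label{pro:linear}
For small $h$, the solution of \eqref{eq:linear} satisfies
\begin{align*}
\|w-\Rh w\|_s&\lesssim h^{\gamma}|\log h|^{\varphi}\|f\|,\\
\|w-\Rh w\|+\|w-\Ph w\|&\lesssim h^{2\gamma}|\log h|^{2\varphi}\|f\|.
\end{align*}
\end{proposition}
\begin{proof}
The bounds for $\Rh$ are Theorem 3.5 and Proposition 3.8 in the journal version of \cite{BLN}; they are also the case $a\equiv0$ of \cite[Theorems 5.1 and 5.2]{O23}. For $\Ph$, combine \eqref{eq:regularity} with the standard estimate $\|w-\Ph w\|\lesssim h^t\|w\|_{H^t(\Omega)}$, which is uniform in $t\in[s,1]$. If $s>\frac12$, take $\varepsilon=s-\frac12$ to obtain the factor $h$. If $s\le\frac12$, take $\varepsilon=|\log h|^{-1}$ to obtain the factor $h^{2s}|\log h|^\nu$.
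\end{proof}

\section{The optimal control problem}\label{sec:ocp}
For $q\in L^\infty(\Omega)$, the \emph{state} $u=\mathcal{S}q$ and the \emph{adjoint state} $p$ are defined by
\begin{align}
\A(u,w)+(a(u),w)&=(q,w)&&\forall w\in\V,\label{eq:state}\\
\A(p,w)+(a_u(u)p,w)&=(L_u(u),w)&&\forall w\in\V.\label{eq:adjoint}
\end{align}
Each equation has a unique solution in $\V\cap L^\infty(\Omega)$ \cite[Theorem 3.1]{O22}. Problem \eqref{eq:cost}--\eqref{eq:box} amounts to minimizing $F+\mu j$ over $\Q_{ad}$, where
\[
F(q)=\int_\Omega L(x,\mathcal{S}q)\,\mathrm{d}x+\frac\lambda2\|q\|^2,\qquad j(q)=\|q\|_{L^1(\Omega)}.
\]
Local solutions are understood in the sense of $L^2(\Omega)$. We fix one, $\bar q$, with state $\bar u$ and adjoint state $\bar p$.

By \cite[Theorem 4.3, proof of Theorem 4.4, and Proposition 4.5]{O22}, $F$ is of class $C^2$ on $L^\infty(\Omega)$, and
\begin{equation}\label{eq:derivatives}
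F'(\bar q)v=(\bar p+\lambda\bar q,v),\qquad F''(\bar q)v^2=\lambda\|v\|^2+(\bar b\phi_v,\phi_v).
\end{equation}
Here $\bar b:=L_{uu}(\bar u)-\bar p\,a_{uu}(\bar u)$, and $\phi_v\in\V$ is the unique solution of
\begin{equation}\label{eq:linearized}
\A(\phi_v,w)+(a_u(\bar u)\phi_v,w)=(v,w)\qquad\forall w\in\V.
\end{equation}
As usual, these formulas extend $F'(\bar q)$ and $F''(\bar q)$ continuously to all $v\in L^2(\Omega)$.

\subsection{First order necessary optimality conditions}
The directional derivative of the cost at $\bar q$ is
\[
D(v):=(\bar p+\lambda\bar q,v)+\mu j'(\bar q;v),\quad
j'(\bar q;v)=\int_{\{\bar q\ne0\}}\operatorname{sign}(\bar q)v\,\mathrm{d}x+\int_{\{\bar q=0\}}|v|\,\mathrm{d}x.
\]
The functional $D$ is positively homogeneous, convex, and continuous on $L^2(\Omega)$. In particular, it is weakly lower semicontinuous. Let $K$ be the closure in $L^2(\Omega)$ of the convex cone $\{t(q-\bar q):t>0,\ q\in\Q_{ad}\}$. Being closed and convex, $K$ is weakly closed. Local optimality gives $D(q-\bar q)\ge0$ for $q\in\Q_{ad}$, and hence
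\begin{equation}\label{eq:first}
D(v)\ge0\qquad\forall v\in K.
\end{equation}

\subsection{Second order optimality conditions}
The \emph{critical cone} is
\[
C_{\bar q}:=\{v\in L^2(\Omega): v\ge0\text{ on }\{\bar q=\alpha\},\ v\le0\text{ on }\{\bar q=\beta\},\ D(v)=0\}.
\]
Every element of $K$ satisfies the two sign conditions. Thus \eqref{eq:first} shows that
\begin{equation}\label{eq:critical}
v\in K\ \text{ and }\ D(v)\le0\quad\Longrightarrow\quad v\in C_{\bar q}.
\end{equation}
The second order sufficient condition reads
\begin{equation}\label{eq:SSC}
F''(\bar q)v^2>0\qquad\forall v\in C_{\bar q}\setminus\{0\}.
\end{equation}
This is condition (i) in \cite[Theorem 4.7]{BFOQ}. The alternative condition (ii) there requires coercivity on a cone that contains $C_{\bar q}$, so it trivially implies \eqref{eq:SSC}.

\section{A fully discrete scheme for the optimal control problem}\label{sec:FD}
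The scheme minimizes $J(u_h,q_h)$ over $q_h\in\Q_{ad,h}:=\Q_{ad}\cap\Q_h$ and $u_h\in\V_h$ subject to
\begin{equation}\label{eq:state_h}
\A(u_h,w_h)+(a(u_h),w_h)=(q_h,w_h)\qquad\forall w_h\in\V_h.
\end{equation}
By \ref{A2}, this finite-dimensional system is strongly monotone and has a positive definite Jacobian. It therefore has a unique solution for every $q_h\in L^2(\Omega)$, and $q_h\mapsto u_h$ is of class $C^1$ by the implicit function theorem.

Let $\bar q_h$ be a local solution with state $\bar u_h$, and let $\bar p_h\in\V_h$ solve
\begin{equation}\label{eq:adjoint_h}
\A(\bar p_h,w_h)+(a_u(\bar u_h)\bar p_h,w_h)=(L_u(\bar u_h),w_h)\qquad\forall w_h\in\V_h.
\end{equation}
Differentiating \eqref{eq:state_h} and testing with $\bar p_h$ shows that the smooth part of the discrete reduced cost has derivative $v\mapsto(\bar p_h+\lambda\bar q_h,v)$ at $\bar q_h$. Local optimality and the convexity of $j$ then give
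\begin{equation}\label{eq:first_h}
(\bar p_h+\lambda\bar q_h,q_h-\bar q_h)+\mu j(q_h)-\mu j(\bar q_h)\ge0\qquad\forall q_h\in\Q_{ad,h}.
\end{equation}

We denote the errors by
\[
e_h^q:=\bar q_h-\bar q,\qquad e_h^u:=\bar u_h-\bar u,\qquad e_h^p:=\bar p_h-\bar p,
\]
and we shall compare them with
\begin{equation}\label{eq:sigma}
\sigma_h:=\|\bar u-\Rh\bar u\|+\|\bar p-\Rh\bar p\|+\|\bar p-\Ph\bar p\|.
\end{equation}
As in \cite{BFOQ}, the error bounds require uniformly bounded discrete states:
\begin{equation}\label{eq:bounded}
\sup_h\|\bar u_h\|_{L^\infty(\Omega)}<\infty.
\end{equation}

\subsection{Instrumental estimates}

\begin{lemma}[convexity inequality]\label{lem:basic}
Every discrete local solution satisfies
\begin{equation}\label{eq:basic}
D(e_h^q)+\lambda\|e_h^q\|^2+(\Ph\bar p_h-\bar p,e_h^q)\le0.
\end{equation}
\end{lemma}
\begin{proof}
Since $\Ph$ takes averages, $\Ph\bar q\in\Q_{ad,h}$ and $j(\Ph\bar q)\le j(\bar q)$. Also, $\Ph\bar q-\bar q_h=-\Ph e_h^q$. The convexity of $j$ and \eqref{eq:first_h} with $q_h=\Ph\bar q$ yield
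\[
\mu j'(\bar q;e_h^q)\le\mu j(\bar q_h)-\mu j(\bar q)
\le-(\bar p_h+\lambda\bar q_h,\Ph e_h^q)=-(\Ph\bar p_h+\lambda\bar q_h,e_h^q).
\]
Add $(\bar p+\lambda\bar q,e_h^q)$ to both sides.
\end{proof}

Next, we subtract \eqref{eq:state} from \eqref{eq:state_h} and \eqref{eq:adjoint} from \eqref{eq:adjoint_h}. By the definition of $\Rh$, we obtain, for all $w_h\in\V_h$, the exact identities
\begin{align}
\A(\bar u_h-\Rh\bar u,w_h)+(a_he_h^u,w_h)&=(e_h^q,w_h),\label{eq:error_u}\\
\A(\bar p_h-\Rh\bar p,w_h)+(c_he_h^p,w_h)&=(b_he_h^u,w_h),\label{eq:error_p}
\end{align}
where $c_h:=a_u(\bar u_h)$ and
\[
a_h:=\int_0^1a_u(\bar u+te_h^u)\,\mathrm{d}t,\qquad
b_h:=\int_0^1\big[L_{uu}(\bar u+te_h^u)-\bar p\,a_{uu}(\bar u+te_h^u)\big]\,\mathrm{d}t.
\]
Under \eqref{eq:bounded}, the functions $\bar u$ and $\bar u_h$ take values in a fixed interval $[-m,m]$. Since $\bar p$ is bounded, \ref{A2}, \ref{A3}, and \eqref{eq:envelope} give, with $C$ independent of $h$,
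\begin{equation}\label{eq:coefficients}
0\le a_h,c_h\le C,\qquad |b_h|\le C+\chi_m\in L^{d/s}(\Omega).
\end{equation}

\begin{lemma}[energy estimate]\label{lem:energy}
If \eqref{eq:bounded} holds, then
\[
\|\bar u_h-\Rh\bar u\|_s+\|\bar p_h-\Rh\bar p\|_s+\|e_h^u\|+\|e_h^p\|\lesssim\|e_h^q\|+\sigma_h.
\]
\end{lemma}
\begin{proof}
Take $w_h=\bar u_h-\Rh\bar u$ in \eqref{eq:error_u}. Since $e_h^u=w_h-(\bar u-\Rh\bar u)$ and $a_h\ge0$,
\[
\|w_h\|_s^2\le(e_h^q,w_h)+(a_h(\bar u-\Rh\bar u),w_h)\lesssim(\|e_h^q\|+\sigma_h)\|w_h\|_s.
\]
This bounds $\|\bar u_h-\Rh\bar u\|_s$ and, by the triangle inequality, $\|e_h^u\|$. In the same way, $w_h=\bar p_h-\Rh\bar p$ in \eqref{eq:error_p} gives, by \eqref{eq:holder} and \eqref{eq:coefficients},
\[
\|w_h\|_s^2\le(b_he_h^u,w_h)+(c_h(\bar p-\Rh\bar p),w_h)\lesssim(\|e_h^u\|+\sigma_h)\|w_h\|_s.
\]
This bounds the other two terms.
\end{proof}

\subsection{Error estimates}

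\begin{theorem}[error bound for the control]\label{thm:main}
Let the assumptions of section~\ref{sec:assumptions} hold, and let $\bar q$ be a local solution that satisfies \eqref{eq:SSC}. Let $\bar q_h$ be local solutions of the fully discrete scheme such that $\bar q_h\to\bar q$ in $L^2(\Omega)$ as $h\to0$ and \eqref{eq:bounded} holds. Then there is $h_0>0$ such that
\begin{equation}\label{eq:main}
\|\bar q-\bar q_h\|\lesssim\sigma_h\lesssim h^{2\gamma}|\log h|^{2\varphi}\qquad\forall h\le h_0.
\end{equation}
\end{theorem}
\begin{proof}
The functions $\bar u$ and $\bar p$ solve \eqref{eq:linear} with $f=\bar q-a(\bar u)$ and $f=L_u(\bar u)-a_u(\bar u)\bar p$, respectively. Both right-hand sides lie in $L^2(\Omega)$ by \ref{A1}, \ref{A3}, and \ref{C1}. Proposition~\ref{pro:linear} thus gives the second inequality in \eqref{eq:main}.

Suppose that the first one fails. Then, along a sequence $h\to0$,
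\[
\rho_h:=\|e_h^q\|>0,\qquad\rho_h\to0,\qquad\sigma_h/\rho_h\to0.
\]

\emph{Step 1 (compactness).} The functions $v_h:=e_h^q/\rho_h$ belong to $K$ and have norm one. By Lemma~\ref{lem:energy}, the functions $y_h:=(\bar u_h-\Rh\bar u)/\rho_h$ and $z_h:=(\bar p_h-\Rh\bar p)/\rho_h$ are bounded in $\V$, and $\|e_h^u\|\to0$. Passing to a subsequence, we may assume that
\[
v_h\rightharpoonup v\text{ in }L^2(\Omega),\qquad y_h\rightharpoonup y\text{ and }z_h\rightharpoonup z\text{ in }\V,\qquad e_h^u\to0\text{ a.e.~in }\Omega.
\]
Here $v\in K$ and $\|v\|\le1$. As $\V$ embeds compactly in $L^2(\Omega)$ and $\sigma_h/\rho_h\to0$,
\begin{equation}\label{eq:strong_limits}
e_h^u/\rho_h\to y,\qquad e_h^p/\rho_h\to z\qquad\text{in }L^2(\Omega).
\end{equation}
The function $\xi_h:=(\Ph\bar p_h-\bar p)/\rho_h$ also tends to $z$ in $L^2(\Omega)$, because of \eqref{eq:density} and
\[
\|\xi_h-z\|\le\|e_h^p/\rho_h-z\|+\|\Ph z-z\|+\sigma_h/\rho_h.
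\]

\emph{Step 2 (the limit equations).} By \eqref{eq:coefficients} and dominated convergence, $a_h,c_h\to a_u(\bar u)$ and $b_h\to\bar b$ in $L^{d/s}(\Omega)$. Given $w\in\V$, take $w_h=\Rh w$ in \eqref{eq:error_u} and \eqref{eq:error_p} and divide by $\rho_h$. In view of \eqref{eq:holder}, \eqref{eq:density}, and \eqref{eq:strong_limits}, every term converges, and we obtain
\[
\A(y,w)+(a_u(\bar u)y,w)=(v,w),\qquad \A(z,w)+(a_u(\bar u)z,w)=(\bar by,w).
\]
The first equation says that $y=\phi_v$. Taking $w=z$ in the first and $w=y$ in the second gives $(z,v)=(\bar by,y)$. Hence, by \eqref{eq:derivatives},
\begin{equation}\label{eq:hessian}
F''(\bar q)v^2=\lambda\|v\|^2+(z,v)\le\lambda+(z,v).
\end{equation}

\emph{Step 3 (the contradiction).} Divide \eqref{eq:basic} by $\rho_h^2$ and use \eqref{eq:first}:
\[
0\le\frac{D(v_h)}{\rho_h}\le-\lambda-(\xi_h,v_h)\longrightarrow-\lambda-(z,v).
\]
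This has two consequences. First, $D(v_h)\to0$, since $\rho_h\to0$. Weak lower semicontinuity gives $D(v)\le0$, so $v\in C_{\bar q}$ by \eqref{eq:critical}. Second, $\lambda+(z,v)\le0$. This forces $v\ne0$ and, by \eqref{eq:hessian}, $F''(\bar q)v^2\le0$. Together these contradict \eqref{eq:SSC}.
\end{proof}

The proof did not use subgradients, but the bound for them in \cite[Corollary 5.8]{BFOQ} follows from it. Recall that $\eta\in\partial j(q)$ means that $|\eta|\le1$ and that $\eta=\operatorname{sign}q$ on $\{q\ne0\}$. The \emph{optimal subgradients} are the functions $\bar\eta\in\partial j(\bar q)$ and $\bar\eta_h\in\partial j(\bar q_h)\cap\Q_h$ such that, for all $q\in\Q_{ad}$ and $q_h\in\Q_{ad,h}$,
\begin{equation}\label{eq:subgradients}
(\bar p+\lambda\bar q+\mu\bar\eta,q-\bar q)\ge0,\qquad(\bar p_h+\lambda\bar q_h+\mu\bar\eta_h,q_h-\bar q_h)\ge0.
\end{equation}

\begin{corollary}[error bounds for the remaining variables]\label{cor:others}
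Under the hypotheses of Theorem~\ref{thm:main}, we have, for small $h$,
\begin{align*}
\|\bar u-\bar u_h\|+\|\bar p-\bar p_h\|+\|\bar\eta-\bar\eta_h\|&\lesssim\sigma_h\lesssim h^{2\gamma}|\log h|^{2\varphi},\\
\|\bar u-\bar u_h\|_s+\|\bar p-\bar p_h\|_s&\lesssim h^{\gamma}|\log h|^{\varphi}.
\end{align*}
\end{corollary}
\begin{proof}
The bounds for the states and adjoint states follow from Lemma~\ref{lem:energy}, Theorem~\ref{thm:main}, and Proposition~\ref{pro:linear}.

By \eqref{eq:subgradients}, $\bar p+\lambda\bar q+\mu\bar\eta$ is nonpositive where $\bar q>\alpha$ and nonnegative where $\bar q<\beta$. Since $\alpha<0<\beta$, the function $-\bar p/\mu$ is therefore greater than $1$ where $\bar q>0$, less than $-1$ where $\bar q<0$, and equal to $\bar\eta$ where $\bar q=0$. This is the formula $\bar\eta=\Pi(-\bar p/\mu)$ of \cite{CHW}, where $\Pi$ is truncation to $[-1,1]$. Taking $q_h=\Ph q$ in \eqref{eq:subgradients} and arguing in the same way gives $\bar\eta_h=\Pi(-\Ph\bar p_h/\mu)$. Hence $\mu\|\bar\eta-\bar\eta_h\|\le\|\bar p-\Ph\bar p_h\|\le\sigma_h+\|e_h^p\|\lesssim\sigma_h$.
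\end{proof}

\section{A semidiscrete scheme for the optimal control problem}\label{sec:SD}
In the variational discretization of Hinze \cite{Hinze}, the state equation is still \eqref{eq:state_h}, but the control ranges over all of $\Q_{ad}$.

\begin{theorem}[error bound for the semidiscrete control]\label{thm:SD}
Let the assumptions of section~\ref{sec:assumptions} hold, and let $\bar q$ be a local solution that satisfies \eqref{eq:SSC}. Let $\bar q_h$ be local solutions of the semidiscrete scheme such that $\bar q_h\to\bar q$ in $L^2(\Omega)$ as $h\to0$ and \eqref{eq:bounded} holds. Then there is $h_0>0$ such that
\[
\|\bar q-\bar q_h\|\lesssim\|\bar u-\Rh\bar u\|+\|\bar p-\Rh\bar p\|\lesssim h^{2\gamma}|\log h|^{2\varphi}\qquad\forall h\le h_0.
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:first_h} now holds for every $q_h\in\Q_{ad}$. The proofs of Lemmas~\ref{lem:basic} and~\ref{lem:energy} and of Theorem~\ref{thm:main} therefore apply word for word with $\Q_h$ replaced by $L^2(\Omega)$ and $\Ph$ by the identity. The last term in \eqref{eq:sigma} then vanishes.
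\end{proof}

\begin{remark}[stationary points]
Discrete optimality entered only through \eqref{eq:first_h}. Theorems~\ref{thm:main} and~\ref{thm:SD} thus remain true, with the other hypotheses unchanged, when the $\bar q_h$ are merely stationary points of the discrete problems.
\end{remark}

\end{document}
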